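# Inertia Beyond One Third for the Primal Dual Fixed Point Method with a Strongly Convex Data Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial primal dual fixed point method (iPDFP) of Zhu and Zhang minimizes $f(x)+g(Bx)$. Its convergence proof requires inertia below $1/3$ and gives no accelerated rate. We study the unchanged method when $f$ is $\mu$-strongly convex and a saddle point exists, with $B$ and the convex function $g$ otherwise arbitrary. The primal step $\gamma$ is at most the inverse Lipschitz constant of $\nabla f$, and the dual parameter satisfies $\lambda\|B\|^2\le1$.

A constant inertia $\theta\in(1/3,1)$ guarantees convergence if and only if $\gamma\mu>(3\theta-1)^2/(9\theta^2-2\theta+1)$. We prove this for all such $\theta$ when $f$ is quadratic, and for $\theta\le1/2$ when $f$ is general.

With Nesterov's momentum, the iterates converge, and the squared primal error and the dual objective error are $O(1/k^2)$, in three cases: $f$ quadratic and $\gamma\mu\ge1/2$; $f$ general and $\gamma\mu\ge4/5$; $f$ quadratic and $\lambda\|B\|^2\le(\gamma\mu)^3/9$. The constant $1/2$ and the exponent $3$ are sharp. For general $f$ with $\gamma\mu\le1/8$, no positive bound on $\lambda\|B\|^2$ guarantees convergence.

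## 1 Introduction

This paper concerns the composite problem

$$\min_{x\in\mathbb R^d} f(x)+g(Bx),\tag{1.1}$$

where $f$ is convex with $\frac1\beta$-Lipschitz gradient, $g$ is proper, convex and lower semi-continuous, and $B\in\mathbb R^{m\times d}$. A standard example is the TV-$L_2$ model, in which $f$ is a least squares term, $B$ is a discrete gradient and $g$ is a norm.

The primal dual fixed point method (PDFP) [7], also found in [10, 16], solves (1.1) using only $\nabla f$, $B$, $B^T$ and the proximal map of $g$. Zhu and Zhang [24] added an inertial step and proved convergence for nondecreasing inertial parameters below $1/3$. They also reported that larger parameters can work and can be faster. For $B=I$ and $\lambda=1$ their scheme is the inertial proximal gradient method, which with Nesterov's momentum is FISTA [2]. This raises two questions for general $B$. How large may the inertia be, and can it improve the order of convergence?

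The bound $1/3$ goes back to Alvarez and Attouch [1] and recurs in the analysis of inertial primal dual methods [6, 15]. Results for contractive maps [17] do not give a bound uniform in $B$ and $g$, since the dual problem need not be strongly convex. Inertia can also fail because the iterates rotate [18].

Accelerated methods therefore change the algorithm. They use varying step sizes [5, 6, 8], corrected inertia [20], an additional averaged sequence [9, 23], or exact minimization in the primal variable [3]. For strongly convex $f$, several of them reach the order $1/k^2$ at every condition number. We do not improve their complexity. We determine what inertia alone achieves with constant steps.

Let $f$ be $\mu$-strongly convex, $\gamma\le\beta$ and $\lambda\|B\|^2\le1$. Our first result is the exact range of constant inertia. For $\gamma\mu\le1/2$, convergence is guaranteed for all $B$ and $g$ precisely when

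$$\theta<\frac{\big(\sqrt{\gamma\mu}+\sqrt{3-2\gamma\mu}\big)^2}{9(1-\gamma\mu)}=\frac13+\frac{2\sqrt{\gamma\mu}}{3\sqrt3}+O(\gamma\mu).\tag{1.2}$$

This holds over quadratic $f$. It also holds over all $f$ when $\gamma\mu\le1/9$, and so whenever the condition number $1/(\beta\mu)$ is at least $9$.

Our second result concerns Nesterov's momentum. In the table, "safe" means that the iterates converge with the $O(1/k^2)$ bound of Theorem 3.1 for all $B$ and $g$.

| $f$ | $\gamma\mu$ | Largest safe bound on $\lambda\Vert B\Vert^2$ in $(0,1]$ |
|---|---|---|
| quadratic | $\ge1/2$ | $1$ |
| quadratic | $<1/2$ | less than $1$, at least $(\gamma\mu)^3/9$ |
| quadratic | $\le1/3$ | at most $2(\gamma\mu)^3$ |
| general | $\ge4/5$ | $1$ |
| general | $\le1/8$ | none |

The first and fourth rows require condition numbers at most $2$ and $5/4$, respectively. The second row has no such restriction. To our knowledge these are the first accelerated rates for iPDFP with arbitrary $B$ and $g$.

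The proofs combine subgradient inequalities between iterates one and two steps apart. This is the multiplier technique of Zames and Falb [22] and Willems and Brockett [21], introduced to optimization in [14]. The new ingredients are multipliers that reach the exact thresholds, and their time-dependent versions.

Section 2 recalls the algorithm and Section 3 proves the convergence theorems. Section 4 gives the counterexamples and returns to an experiment in [24]. The lemmas are proved in the Appendix.

## 2 Algorithm

Throughout, $f$ is $\mu$-strongly convex with $\mu>0$, and $\lambda>0$ satisfies $\lambda\|B\|^2\le1$. We assume that there is a saddle point $(x^*,p^*)$, that is,

$$\nabla f(x^*)+B^Tp^*=0,\qquad Bx^*\in\partial g^*(p^*).$$

Then $x^*$ is unique, while $p^*$ need not be. Write $M=I-\lambda BB^T$, and let $\Psi(p)=f^*(-B^Tp)+g^*(p)$ be the dual objective.

> **Algorithm 1: iPDFP [24]**
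>
> Step 1: choose $(x_0,p_0)$ and set $(x_{-1},p_{-1})=(x_0,p_0)$.
>
> Step 2: for $k=0,1,\dots$
> $$\begin{aligned}z_k&=x_k+\theta_k(x_k-x_{k-1}),\\ v_k&=p_k+\theta_kM(p_k-p_{k-1}),\\ \tilde x_{k+1}&=z_k-\gamma\nabla f(z_k)-\gamma B^Tp_k,\\ p_{k+1}&=\mathrm{Prox}_{\frac\lambda\gamma g^*}\big(\tfrac\lambda\gamma B\tilde x_{k+1}+v_k\big),\\ x_{k+1}&=z_k-\gamma\nabla f(z_k)-\gamma B^Tp_{k+1}.\end{aligned}$$

We now normalize around a saddle point. Replace $x,p,B$ by $x-x^*$, $\frac{\gamma}{\sqrt\lambda}(p-p^*)$, $\sqrt\lambda B$. In the new variables, let $f$ and $\varphi$ stand for

$$\gamma\big(f(x)-f(x^*)-\langle\nabla f(x^*),x-x^*\rangle\big),\qquad \gamma\big(g^*(p)-g^*(p^*)-\langle Bx^*,p-p^*\rangle\big),$$

where these two expressions use the old variables. Then $\varphi\ge\varphi(0)=0$ and $M=I-BB^T$. The new $f$ is $h$-strongly convex with $h=\gamma\mu$. Put $\rho=1-h$.

With $\bar p_k=p_k+\theta_k(p_k-p_{k-1})$, the dual update is $p_{k+1}=\mathrm{Prox}_\varphi\big(M\bar p_k+B(z_k-\nabla f(z_k))\big)$. Hence

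$$\begin{aligned}\xi_n&:=-B^Tp_n=x_n-z_{n-1}+\nabla f(z_{n-1}),\\ y_n&:=Bx_n-M(p_n-\bar p_{n-1})\in\partial\varphi(p_n).\end{aligned}\tag{2.1}$$

Let $E=\|x_0\|^2+\|p_0\|^2$. For $\gamma\le2\beta$ and $|\theta_k|\le1$, the first few iterates are $O(\sqrt E)$ with an absolute constant.

**Definition 2.1.** When an operator acts on a sequence $u=(u_n)_{n\ge1}$, we set $u_n=0$ for $n\le0$. Define

$$(Du)_n=u_n-(1+\theta_{n-1})u_{n-1}+\theta_{n-1}u_{n-2}.$$

For a horizon $K$, put $[u,v]=\sum_{n=1}^K\langle u_n,v_n\rangle$ and $|u|^2=[u,u]$. A subscript $M$ indicates the semi-inner product $\langle\cdot,M\cdot\rangle$.

If $f$ is quadratic with Hessian $H$, then (2.1) becomes

$$y=Bx-MDp,\qquad \xi=Hx+(I-H)Dx.\tag{2.2}$$

For general $f$ with $\gamma\le\beta$ we may assume $\rho>0$, since otherwise $f$ is quadratic. The function $\chi=f-\frac h2\|\cdot\|^2$ is convex with $\rho$-Lipschitz gradient. So $\tilde\chi=\chi^*-\frac1{2\rho}\|\cdot\|^2$ is convex, and $\tilde\chi\ge\tilde\chi(0)=0$. Put $\nu_n=\nabla\chi(z_{n-1})$ and $\zeta_n=z_{n-1}-\nu_n/\rho$. Then $\zeta_n\in\partial\tilde\chi(\nu_n)$, and

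$$y=Bx-MDp,\qquad \xi=hx+\rho Dx+\nu,\qquad x=\zeta+\nu/\rho+Dx.\tag{2.3}$$

Equations (2.2) and (2.3) are exact for $n\ge3$. For $n=1,2$ they hold up to errors $O(\sqrt E)$.

## 3 Convergence analysis

### 3.1 Nesterov's momentum

**Theorem 3.1.** *Let $\theta_k=\frac{k-1}{k+2}$ and $0<\gamma\le\beta$. Suppose that one of the following holds:*

- *(a) $f$ is quadratic and $\gamma\mu\ge1/2$;*
- *(b) $\gamma\mu\ge4/5$;*
- *(c) $f$ is quadratic and $\lambda\|B\|^2\le(\gamma\mu)^3/9$.*

*Then $(x_k,p_k)$ converges to a saddle point. For every saddle point and every $k\ge1$, in the original variables,*

$$\|x_k-x^*\|^2+\gamma\big(\Psi(p_k)-\Psi(p^*)\big)\le\frac{C}{k^2}\Big(\|x_0-x^*\|^2+\frac{\gamma^2}{\lambda}\|p_0-p^*\|^2\Big).\tag{3.1}$$

*The constant $C$ is absolute in cases (a) and (b), and depends only on $\gamma\mu$ in case (c).*

The proof uses four lemmas. The first is classical [21]. The second compares two solutions, as in the convergence proofs for Nesterov's method [4, 12]. Both are used again in Section 3.2.

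**Lemma 3.1.** *Let $\varphi$ be convex with $\varphi\ge\varphi(0)=0$, and let $y_n\in\partial\varphi(p_n)$. Let $A$ be a $K\times K$ matrix with nonpositive off-diagonal entries, row sums $r_n$ and column sums $c_n$. Then $\varphi^*\ge0$ and*

$$[y,Ap]\ge\sum_{n=1}^K\big(r_n\varphi^*(y_n)+c_n\varphi(p_n)\big).$$

**Lemma 3.2.** *Put $w_n=n+1$ for Nesterov's momentum, and $w_n=1$ for constant $\theta\in[0,1)$. Suppose that, in the normalization around every saddle point, $x_n\to0$, $\varphi(p_n)\to0$, $\|p_n\|_M$ is bounded and $\sum_nw_n\varphi^*(y_n)<\infty$. Then $(x_n,p_n)$ converges to a saddle point.*

For Nesterov's momentum define

$$(Wu)_n=(n+1)u_n,\qquad (Vu)_n=(n+1)u_n-(n-1)u_{n-1},\qquad (V_2u)_n=(n+3)u_n-(n-1)u_{n-2},$$

and put $X(u)=[Wu,Vu]$ and $J(u)=[WDu,Vu]$.

**Lemma 3.3.** *For every sequence $u$ we have $(WDu)_n=(Vu)_n-(Vu)_{n-1}$. In any semi-inner product,*

$$J(u)=\tfrac12\|(Vu)_K\|^2+\tfrac12|WDu|^2,\qquad X(u)\ge\tfrac12|Vu|^2+\tfrac12K^2\|u_K\|^2,$$

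$$[WDu,V_2u]\ge\|(Vu)_K\|^2.$$

**Lemma 3.4.** *Let $x$ be a real sequence, $h\in(0,1]$, $\rho=1-h$ and $\xi=hx+\rho Dx$.*

- *(a) If $h\ge1/2$, then $[Wx,V_2\xi]\ge\frac14K^2x_K^2$.*
- *(b) If $h\ge4/5$, then $[Wx,V\xi]-\frac\rho2|WDx|^2\ge\frac1{10}K^2x_K^2-4\sum_{n\le5}x_n^2$.*
- *(c) For every $h$, we have $[Wx,V\xi]+7h^{-3}J(\xi)\ge\frac h{16}K^2x_K^2$.*

*Proof of Theorem 3.1.* We show that, for every $K$,

$$K^2\big(\|x_K\|^2+\varphi(p_K)\big)+\|(Vp)_K\|_M^2+\sum_{n\le K}(n+1)\varphi^*(y_n)\le CE.\tag{3.2}$$

All the operators involved are banded. The errors in (2.2) and (2.3) therefore affect only the first few terms of each sum, and contribute $O(E)$.

STEP I: case (a). The matrix $WV_2$ has row sums at least $4(n+1)$. Its column sums are nonnegative, and the last one exceeds $K^2$. Lemma 3.1 and (2.2) give

$$K^2\varphi(p_K)+\sum_{n\le K}(n+1)\varphi^*(y_n)+[Wx,V_2\xi]+[WDp,V_2p]_M\le O(E).$$

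Apply Lemma 3.4(a) in each eigendirection of $H$, and Lemma 3.3 to the last term. This proves (3.2).

STEP II: cases (b) and (c). The matrix $WV$ has row sums $2(n+1)$. Its column sums are nonnegative, and the last one exceeds $K^2$. Hence

$$K^2\varphi(p_K)+\sum_{n\le K}(n+1)\varphi^*(y_n)+[Wx,V\xi]+J_M(p)\le O(E).\tag{3.3}$$

In case (b), Lemma 3.1 applied to $\tilde\chi$ gives $[W\zeta,V\nu]\ge0$. By (2.3) and Lemma 3.3,

$$[Wx,V\nu]\ge\frac1{2\rho}|V\nu|^2+[WDx,V\nu]-O(E)\ge-\frac\rho2|WDx|^2-O(E).$$

Insert $\xi=hx+\rho Dx+\nu$ in (3.3) and apply Lemma 3.4(b) in each coordinate. This proves (3.2).

In case (c), we have $J_M(p)=J(p)-J(\xi)$ and $J(\xi)\le\|B\|^2J(p)$. Lemma 3.4(c), applied in each eigendirection of $H$, gives

$$[Wx,V\xi]+J_M(p)\ge\frac h{16}K^2\|x_K\|^2+\big(1-(1+7h^{-3})\|B\|^2\big)J(p)-O(h^{-3}E).$$

The coefficient of $J(p)$ is at least $1/9$, so (3.2) follows again.

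STEP III. By (2.1), $\|\xi_K\|\le\|x_K\|+\|z_{K-1}\|$. The dual error in (3.1) equals $\varphi(p_K)+f^*(\xi_K)$, which is at most $\varphi(p_K)+\|\xi_K\|^2/(2h)$. So (3.2) implies (3.1). Finally,

$$p_K=\frac1{K(K+1)}\sum_{n\le K}n\,(Vp)_n,\tag{3.4}$$

so $\|p_K\|_M$ is bounded and Lemma 3.2 applies. $\square$

**Remark 3.1.** Without inertia, (3.1) is false. Take $f=x^2/2$, $g^*=0$, $\gamma=\lambda=1$, $\theta_j\equiv0$ and $B^2=1/(k+1)$. Then $x_k=-B(1-B^2)^kp_0$, so $x_k^2\ge e^{-2}p_0^2/(k+1)$.

**Remark 3.2.** If $f$ is quadratic with Hessian $I/\gamma$, then Algorithm 1 is the fast dual proximal gradient method [3]. Case (a) shows that a factor two approximation of the Hessian $H$ is enough. Indeed, if $\frac12P\preceq H\preceq P$, then case (a) applies in the variable $P^{1/2}x$ with $\gamma=1$ and $\lambda BP^{-1}B^T\preceq I$. The resulting iteration only applies $P^{-1}$.

### 3.2 Constant inertia

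Define

$$h_*(\theta)=0\quad(\theta\le\tfrac13),\qquad h_*(\theta)=\frac{(3\theta-1)^2}{9\theta^2-2\theta+1}\quad(\theta>\tfrac13).$$

This function increases on $[\frac13,1]$, with $h_*(\frac12)=\frac19$ and $h_*(1)=\frac12$. For $\gamma\mu\le\frac12$, the inequality $\gamma\mu>h_*(\theta)$ is equivalent to (1.2).

**Theorem 3.2.** *Let $\theta_k\equiv\theta\in[0,1)$ and $\gamma\mu>h_*(\theta)$. Suppose that one of the following holds:*

- *(a) $f$ is quadratic and $\gamma\le\frac{4(1+\theta)}{3+4\theta}\beta$;*
- *(b) $\theta\le1/2$ and $\gamma\le\beta$.*

*Then $(x_k,p_k)$ converges to a saddle point.*

Let $t$ denote both the backward shift and its symbol, so that $D=(1-t)(1-\theta t)$. Put $\eta=h_*(\theta)/(1-h_*(\theta))$.

**Lemma 3.5.** *There are $a,b,e\ge0$ with $a+b+e<1$ such that $Z=1-at-bt^2-et^{-1}$ has the following properties on $|t|=1$.*

- *(i) $\operatorname{Re}(\bar ZD)\ge\varepsilon|Y|^2$ for some $\varepsilon>0$ and some monic polynomial $Y$ with $Y(-1)\ne0$.*
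- *(ii) $\operatorname{Re}(Z(\eta+D))\ge0$.*
- *(iii) If $\theta\le1/2$, there is $\Gamma=\Gamma_0-\sum_{j\ge1}\Gamma_jt^j$, analytic near the closed unit disc, with $\Gamma_j\ge0$ and $\Gamma(1)>0$, such that*
$$|\Gamma(1-D)-\bar Z|^2\le4\operatorname{Re}(Z(\eta+D))\operatorname{Re}\Gamma.$$

*Proof of Theorem 3.2.* Constants in this proof may depend on the problem and the starting point, but not on $K$. Let $G$ be a matrix function with real Taylor coefficients, analytic near the closed unit disc. Parseval's identity gives

$$[q,Gq]=\frac1{2\pi}\int_{|t|=1}\operatorname{Re}\langle\hat q,G\hat q\rangle\,|dt|,\qquad \hat q=\sum_{n\le K}q_nt^n.\tag{3.5}$$

STEP I. Choose $\alpha\in[0,1)$ with $\alpha(1-a\alpha-b\alpha^2)=e$, and put

$$L=1-\alpha t,\qquad U=(1-a\alpha-b\alpha^2)-(a+b\alpha)t-bt^2.$$

Then $Z=\bar LU$ on the unit circle. Since $U(1)=Z(1)/(1-\alpha)>0$, neither $L$ nor $U$ vanishes in the closed disc.

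Regard $L$ and $U$ as lower triangular $K\times K$ matrices. The last row of $L^TU$ is that of $U$, and the other rows are those of the Toeplitz matrix of $Z$. Thus the off-diagonal entries are nonpositive and the row sums are at least $Z(1)$. The column sums are at least $(1-\alpha)U(1)=Z(1)$. Lemma 3.1 gives

$$Z(1)\sum_{n\le K}\big(\varphi(p_n)+\varphi^*(y_n)\big)+[Lx,U\xi]+[LDp,Up]_M\le O(1).\tag{3.6}$$

Apply (3.5) with $q=Up$ and $G=LD/U$. We have $\operatorname{Re}G=\operatorname{Re}(\bar ZD)/|U|^2$, and the top coefficient of $Y\hat q$ is $q_K$. By (i),

$$[LDp,Up]_M\ge\varepsilon'\|(Up)_K\|_M^2\tag{3.7}$$

for some $\varepsilon'>0$.

STEP II. We claim that $[Lx,U\xi]\ge\varepsilon''|Lx|^2-O(1)$ for some $\varepsilon''>0$. Note that $\operatorname{Re}Z\ge Z(1)>0$.

In case (a), let $l$ be an eigenvalue of $H$. If $l\le1$, then $l-(1-l)\eta>0$, and (ii) gives

$$\operatorname{Re}\big(Z(l+(1-l)D)\big)\ge\big(l-(1-l)\eta\big)\operatorname{Re}Z>0.$$

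If $l>1$, the left side equals

$$\big(l-2(l-1)\operatorname{Re}D\big)\operatorname{Re}Z+(l-1)\operatorname{Re}(\bar ZD).$$

Here $\operatorname{Re}D\le2(1+\theta)$, with equality only at $t=-1$. By the bound on $\gamma$, the first term is nonnegative, and positive for $t\neq-1$. By (i), the second is nonnegative, and positive at $t=-1$. The claim follows from (3.5) with $q=Lx$.

In case (b), Lemma 3.1 applied to $\tilde\chi$ and the matrix $\Gamma^T$ gives $[\nu,\Gamma\zeta]\ge0$. By (2.3),

$$[Lx,U\xi]\ge[Lx,U(hx+\rho Dx+\nu)]-[\nu,\Gamma((1-D)x-\nu/\rho)]-O(1+|\nu|).$$

Apply (3.5) with $q=(Lx,\nu)$. Writing $\hat x=\widehat{Lx}/L$, the integrand is

$$\operatorname{Re}(Z(h+\rho D))\|\hat x\|^2+\operatorname{Re}\big\langle\hat\nu,(\bar Z-\Gamma(1-D))\hat x\big\rangle+\rho^{-1}\operatorname{Re}\Gamma\,\|\hat\nu\|^2.$$

We have $h/\rho>\eta$ and $\operatorname{Re}\Gamma\ge\Gamma(1)>0$. So (iii) shows that this form is positive definite, uniformly on the circle. Absorbing the term $O(|\nu|)$ proves the claim.

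STEP III. By (3.6), (3.7) and Step II, $Lx$ is square summable, $\|(Up)_K\|_M$ is bounded, and $\sum_n(\varphi(p_n)+\varphi^*(y_n))<\infty$. The inverses of $L$ and $U$ have summable coefficients. Hence $x_n\to0$ and $\|p_n\|_M$ is bounded, and Lemma 3.2 applies. $\square$

## 4 Examples

In Sections 4.1 and 4.2 we take $\gamma=\lambda=1$. Other values follow by the scaling in Section 2.

### 4.1 Sharpness of the thresholds

**Theorem 4.1.** *Let $d=m=1$ and $f(x)=\mu x^2/2$. In each case below, a starting point with the stated behavior exists.*

- *(a) Let $\theta_k\equiv\theta\in(\frac13,1)$, $0<\mu\le h_*(\theta)$ and $g=|\cdot|$. For some $B\in(0,1)$, the iterates do not converge.*
- *(b) Let $\theta_k=\frac{k-1}{k+2}$, $\mu<\frac12$, $g^*=0$ and $B^2=\frac{1-\mu}{2-\mu}$. The iterates are unbounded.*
- *(c) Let $\theta_k=\frac{k-1}{k+2}$, $\mu\le\frac13$ and $B^2=2\mu^3$. For some convex quadratic $g$, the iterates are unbounded.*

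*Proof.* First take $g^*(p)=cp^2/2$ with $c\ge0$, and put $s=B^2$. The map $(z_k,\bar p_k)\mapsto(x_{k+1},p_{k+1})$ is linear. Its trace is $((1-\mu)(1+c-s)+1-s)/(1+c)$ and its determinant is $(1-\mu)(1-s)/(1+c)$. So its eigenvalues are $\tau=1/(1-\delta)$, where

$$\delta^2+(c'+h')\delta+c'h'+s'=0,\tag{4.1}$$

$$h'=\frac\mu{1-\mu},\qquad c'=\frac c{1-s},\qquad s'=\frac s{(1-s)(1-\mu)}.$$

Starting from a complex eigenvector, the $k$-th iterate is $a_k$ times that vector, where

$$a_{k+1}=\tau\big(a_k+\theta_k(a_k-a_{k-1})\big),\qquad a_0=a_{-1}=1.$$

Real and imaginary parts give real trajectories.

(a) On the unit circle, $\operatorname{Re}D$ takes every value in $[-\eta/2,0]$, by (A.3) below. Since $h'\le\eta$, we can choose $t$ with $|t|=1$ and $\operatorname{Re}D(t)=-h'/2$. Take $c=0$ and choose $s\in(0,1)$ with $s'=|D(t)|^2$. Then $\delta=D(t)$ solves (4.1).

The other solution $t'$ of $D(t')=\delta$ satisfies $|t'|=|1-\delta|/\theta>1$. Thus $a_k=At^{-k}+A't'^{-k}$, with $A\ne0$ because $t'\ne1$. This sequence is bounded and does not converge. After scaling down, the dual iterates stay in $[-1,1]$, so the trajectory is also one for $g=|\cdot|$.

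(b), (c). The recurrence has the Gegenbauer generating function (see [13])

$$\sum_{j\ge0}\binom{j+2}2a_{j+1}t^j=\tau\,(1-2\tau t+\tau t^2)^{-3/2}.$$

Indeed, both sides solve $(1-2\tau t+\tau t^2)G'=3\tau(1-t)G$ with $G(0)=\tau$. Hence $(a_k)$ is unbounded if $\delta=(1-t)^2$ for some $|t|<1$. This condition is equivalent to $|\delta|^2<2|\delta|+2\operatorname{Re}\delta$. For nonreal roots of (4.1) it reads

$$(1-|\delta|)^2<1-c'-h'.\tag{4.2}$$

In case (b), $c'=0$, $s'=1$ and $h'<1$. The roots are nonreal with $|\delta|=1$, so (4.2) holds.

In case (c), choose $c'=2\mu-\mu^2-h'$, which is positive. Then $c'+h'<2\mu$ and

$$c'h'+s'=\mu^2+s'-\frac{\mu^3}{(1-\mu)^2}\in(\mu^2,1).$$

The roots are nonreal with $\mu<|\delta|<1$, and the right side of (4.2) is $(1-\mu)^2$. $\square$

### 4.2 Non-quadratic data terms

The word "quadratic" cannot be removed from Theorem 3.1(c). We prescribe the iterates and then interpolate $f$, following the approach of [11, 19]. The example couples a slow dual rotation to a fast primal one.

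**Theorem 4.2.** *Let $\theta_k=\frac{k-1}{k+2}$ and $g^*=0$. For every $\varepsilon>0$ there are $B\in\mathbb R^{2\times5}$ with $\|B\|^2<\varepsilon$, a $\frac18$-strongly convex $f$ with $1$-Lipschitz gradient, and a starting point whose iterates are unbounded.*

*Proof.* Identify $\mathbb R^5$ with $\mathbb C\times\mathbb C\times\mathbb R$ and $\mathbb R^2$ with $\mathbb C$. Let $N$ be a large multiple of $8$, and put $\omega=2\pi/N$ and $u=|1-e^{i\omega}|^2$. Define $s$ by $s/(1-s)=u/2$, and let $Bx=\sqrt s\,x^{(1)}$. For $R\ge1$ and $A>0$, prescribe $x_0^{(1)}=0$ and

$$p_k=A(Re^{i\omega})^k,\qquad x^{(1)}_{k+1}=\frac{1-s}{\sqrt s}(p_{k+1}-\bar p_k),$$

$$x_k^{(2)}=(Re^{i\pi/4})^k,\qquad x^{(3)}_{k+1}=(1-1/\pi)z_k^{(3)}.$$

By (2.1), these are iterates of Algorithm 1 provided that

$$\nabla f(z_k)=G_k:=z_k-x_{k+1}-B^Tp_{k+1}\quad\text{for all }k.$$

STEP I. Put $\nu_k=G_k-z_k/8$ and $\zeta_k=z_k-G_k$. It suffices to show that, for all $j,k$,

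$$E_{jk}:=\tfrac12\langle\zeta_j,\nu_j\rangle+\tfrac12\langle\zeta_k,\nu_k\rangle-\langle\zeta_j,\nu_k\rangle\ge0.\tag{4.3}$$

Indeed, the function $\Phi(v)=\sup_j\{\langle\zeta_j,v\rangle-\frac12\langle\zeta_j,\nu_j\rangle\}$ then satisfies $\zeta_k\in\partial\Phi(\nu_k)$. So $\nu_k=\mathrm{Prox}_\Phi(7z_k/8)$. A proximal map is the nonexpansive gradient of a convex function. Hence $\nabla f(z)=z/8+\mathrm{Prox}_\Phi(7z/8)$ defines the required $f$.

STEP II. Consider the first two blocks, with $\theta_k$ replaced by $1$ and the geometric sequences extended to all integers $k$. Then $\langle\zeta_j,\nu_k\rangle=R^{j+k}P_{k-j}$, where

$$P_l=\operatorname{Re}\big(\kappa_1e^{il\omega}+\kappa_2e^{il\pi/4}\big)$$

and $\kappa_1,\kappa_2$ depend continuously on $R$. At $R=1$, choose $A$ so that $|x^{(1)}_k|^2=1/(2\omega^2)$. Using $(1-e^{-i\omega})^2=-ue^{-i\omega}$, we find

$$\kappa_1=\frac{(1-\frac12e^{-i\omega})(\frac12e^{i\omega}-\frac18+\frac78ue^{-i\omega})}{2\omega^2}=\frac{3+7i\omega+O(\omega^2)}{32\omega^2},$$

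$$\kappa_2=\tfrac78(2-\sqrt2)e^{-i\pi/4}-\tfrac18.$$

For fixed $l$, as $N\to\infty$,

$$P_0-P_l\to\frac{3l^2+14l}{64}+F_l,\qquad F_l=\operatorname{Re}\big(\kappa_2(1-e^{il\pi/4})\big).$$

The values $F_1,\dots,F_8$, rounded to three decimals, are

$$-0.187,\ -0.125,\ 0.149,\ 0.475,\ 0.662,\ 0.600,\ 0.326,\ 0.$$

The fraction is at least $17/64$ for $l\ge1$ and for $l\le-6$. It is at least $-1/4$ for $-4\le l\le-1$, and positive for $l=-5$. Thus the limit is positive for every $l\ne0$.

Moreover, for $|l|\le N/2$ and large $N$, we have $P_0-P_l\ge cl^2-C(1+|l|)$ with absolute constants $c,C>0$. We can therefore fix $N$ so large that $s<\varepsilon$, $P_0>0$, and $P_l<P_0$ whenever $N\nmid l$. Since $P_l$ is $N$-periodic, these inequalities persist for some $R>1$, which we now fix. For $j\ne k$, the expression in (4.3) then equals

$$\tfrac12P_0(R^j-R^k)^2+R^{j+k}(P_0-P_{k-j})\ge\tfrac12P_0(1-R^{-1})^2R^{2\max(j,k)}.$$

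STEP III. Restoring the true $\theta_k\to1$ changes $\zeta_k$ and $\nu_k$ by $o(R^k)$. So the first two blocks contribute a positive amount to $E_{jk}$ for all but finitely many pairs $j\ne k$.

The third block contributes a fixed positive multiple of $(z_j^{(3)}-z_k^{(3)})^2$. Now $z_k^{(3)}/x_0^{(3)}$ is a polynomial of degree exactly $k$, with rational coefficients, in the transcendental number $1-1/\pi$. These values are therefore distinct. Taking $x_0^{(3)}$ large enough gives (4.3) for the remaining pairs. $\square$

### 4.3 Sparse signal recovery

The first experiment in [24] uses $f=\frac12\|Ax-b\|^2$ with a $1000\times200$ Gaussian matrix $A$. It takes $\theta=1/2$ with $\gamma=0.8\beta$ and $\gamma=1.2\beta$, outside the theorem proved there.

Theorem 3.2(a) allows $\gamma\le1.2\beta$ at $\theta=1/2$, and requires $\gamma\mu>1/9$. It covers these two runs when the condition number of $A^TA$ is below $7.2$ and $10.8$, respectively. The usual approximation $\sqrt{1000}\pm\sqrt{200}$ for the extreme singular values gives a condition number of about $6.85$. The CT experiment in [24] has fewer measurements than unknowns, so our theorems do not apply to it.

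## 5 Conclusions

For strongly convex quadratic data terms and $\gamma\le\beta$, we have found the exact range of constant inertia in iPDFP. The same range is exact for general strongly convex data terms with $\gamma\mu\le1/9$.

Nesterov's momentum improves the order of convergence for arbitrary $B$ and $g$ under the conditions of Theorem 3.1. On ill-conditioned quadratic problems it needs a dual parameter of order $(\gamma\mu)^3$. On ill-conditioned non-quadratic problems no dual parameter is uniformly safe.

For general $f$, we have not determined the threshold for constant $\theta\in(1/2,1)$, or the behavior of Nesterov's momentum throughout $1/8<\gamma\mu<4/5$.

## Appendix

*Proof of Lemma 3.1.* We have $\varphi^*\ge-\varphi(0)=0$. Also $\langle y_i,p_j\rangle\le\varphi^*(y_i)+\varphi(p_j)$, with equality for $i=j$. Multiply by $A_{ij}$ and sum. $\square$

*Proof of Lemma 3.2.* By (2.1), $B^Tp_n\to0$. Since $\|p\|^2=\|p\|_M^2+\|B^Tp\|^2$, the sequence $(p_n)$ is bounded. Every cluster point $\hat p$ satisfies $B^T\hat p=0$ and $\varphi(\hat p)=0$, so it is a dual solution.

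Normalize around one cluster point, and let $\hat p$ be any cluster point. Normalizing around $\hat p$ instead replaces $\varphi^*(y_n)$ by $\varphi^*(y_n)-\langle y_n,\hat p\rangle$. Hence $\sum_nw_n|\langle y_n,\hat p\rangle|<\infty$. Since $B^T\hat p=0$, we have $\langle y_n,\hat p\rangle=-\langle(Dp)_n,\hat p\rangle$ for $n\ge3$.

For constant $\theta$, summation shows that $\langle p_n-\theta p_{n-1},\hat p\rangle$ converges. For Nesterov's momentum it shows that $\langle(Vp)_n,\hat p\rangle$ converges. In both cases $\langle p_n,\hat p\rangle$ converges, using (3.4) in the second. Its limit equals both $0$ and $\|\hat p\|^2$, so $\hat p=0$. $\square$

*Proof of Lemma 3.3.* Put $d_n=u_n-u_{n-1}$ and $v=Vu$. Then

$$(WDu)_n=(n+1)d_n-(n-2)d_{n-1}=v_n-v_{n-1},$$

which gives the formula for $J$. The bound on $X$ follows by summing

$$2\langle(Wu)_n,v_n\rangle=\|v_n\|^2+(n+1)^2\|u_n\|^2-(n-1)^2\|u_{n-1}\|^2.$$

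Next, $(V_2u)_n=v_n+v_{n-1}+2d_n+d_{n-1}$. The terms $v_n+v_{n-1}$ contribute $\|v_K\|^2$ to $[WDu,V_2u]$. The $n$-th remaining term is

$$\tfrac{3n}2\|d_n\|^2-\tfrac{3(n-1)}2\|d_{n-1}\|^2+\Big(\tfrac{n+4}2\|d_n\|^2+(5-n)\langle d_n,d_{n-1}\rangle+\tfrac{n+1}2\|d_{n-1}\|^2\Big).$$

The bracket is nonnegative, because $d_0=0$ and $(5-n)^2\le(n+4)(n+1)$ for $n\ge2$. The other two terms telescope to a nonnegative quantity. $\square$

*Proof of Lemma 3.4.* In (a) and (b), set $x_n=0$ for $n>K$, which does not change the brackets $[\cdot,\cdot]$. Sums below run over all $n\ge1$. Put $d_n=x_n-x_{n-1}$ and $q=Dx$.

(a) Write $\xi=(h-\rho)x+\rho(x+Dx)$. First,

$$[Wx,V_2x]=\sum\Big(\tfrac{n^2-1}2(x_n-x_{n-2})^2+2(n+1)x_n^2\Big)\ge\tfrac12K^2x_K^2,$$

using the term $n=K+2$. Second, $[Wx,V_2(x+Dx)]$ equals

$$\sum x_n\Big(2(n+1)(n+3)x_n-(2n^2+5n-3)x_{n-1}-(n^2-n+4)x_{n-2}+(n+1)\big((2n-5)x_{n-3}-(n-4)x_{n-4}\big)\Big).$$

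Comparing the coefficients of $x_nx_{n-j}$ for $0\le j\le4$ shows that this is

$$\sum\Big(\tfrac12\ell_n^2+\tfrac{n-2}2(d_n-d_{n-1})^2+\tfrac52d_n^2+2(n+1)x_n^2\Big),\tag{A.1}$$

where

$$\ell_n=(n+1)x_n-nx_{n-1}-x_{n-2}+(n-2)x_{n-3}-(n-4)x_{n-4}.$$

The only negative term is $-\frac12x_1^2$, which is absorbed by $4x_1^2$. Since $\ell_{K+4}=-Kx_K$, the sum (A.1) is at least $\frac12K^2x_K^2$. Thus $[Wx,V_2\xi]\ge\frac h2K^2x_K^2$.

(b) Let $F=4X(x)+[Wx,Vq]-\frac12\sum(Wq)_n^2$. We have

$$X(x)=\sum\Big(\tfrac{n^2-1}2d_n^2+(n+\tfrac32)x_n^2\Big),\qquad [Wx,Vq]=\sum\big(q_nx_{n+1}-(n+1)(Wq)_nd_{n+1}\big).$$

Inserting $(Wq)_n=(n+1)d_n-(n-2)d_{n-1}$ gives

$$F=\sum\Big(\tfrac12\big(nd_n+(n-3)d_{n-2}\big)^2+\tfrac{n+2}2(d_n-d_{n-1})^2-6d_n^2+q_nx_{n+1}+(4n+6)x_n^2\Big).\tag{A.2}$$

Both $\sum d_n^2$ and $|\sum q_nx_{n+1}|$ are at most $4\sum x_n^2$. Keeping the first square at $n=K+3$, we obtain

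$$F\ge\tfrac12K^2x_K^2+\sum(4n-22)x_n^2.$$

The left side in (b) is at least $(h-4\rho)X(x)+\rho F$. The claim follows from Lemma 3.3, since $h-4\rho\ge0$, $h-3\rho\ge\frac15$ and $18\rho\le4$.

(c) Let $q=Dx$, so that $D\xi=hq+\rho Dq$. By Lemma 3.3 and the Cauchy–Schwarz inequality,

$$hX(q)+\rho J(q)=[WD\xi,Vq]\le2\sqrt{J(\xi)X(q)}.$$

Hence $X(q)\le4J(\xi)/h^2$ and $\rho J(q)\le J(\xi)/h$. Since $hx=\xi-\rho q$,

$$h^2J(x)\le2J(\xi)+2\rho^2J(q)\le2J(\xi)/h.$$

The same relation gives $h[Wx,V\xi]=X(\xi)-\rho hJ(x)-\rho^2X(q)$. Therefore $[Wx,V\xi]\ge X(\xi)/h-6h^{-3}J(\xi)$, and

$$[Wx,V\xi]+7h^{-3}J(\xi)\ge\frac{X(\xi)+X(q)/4}h\ge\frac{K^2}{8h}(\xi_K^2+q_K^2)\ge\frac h{16}K^2x_K^2.\qquad\square$$

*Proof of Lemma 3.5.* Put $c=\operatorname{Re}t$, $\Delta=1-t$ and $u=|\Delta|^2=2(1-c)$. Then $\operatorname{Re}D=\frac u2(1-3\theta+\theta u)$.

STEP I: $\theta\le1/3$. Take $Z=1$ and $\Gamma=1+\frac23\Delta$. Since $\operatorname{Re}D\ge u^2/8$, properties (i) and (ii) hold. The left side of (iii) is convex in $\theta$ and the right side is affine, so it suffices to check $\theta=0$ and $\theta=1/3$. There the inequality reads

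$$\frac{u(1+6u)}9\le\frac{u(18+6u)}9,\qquad \frac{u^2(49+18u)}{81}\le\frac{u^2(54+18u)}{81}.$$

STEP II: properties (i) and (ii) for $\theta>1/3$. Here $\eta=(3\theta-1)^2/(4\theta)$. With $c_0=\frac{1+\theta}{4\theta}$,

$$\eta+2\operatorname{Re}D=4\theta(c-c_0)^2=:Q.\tag{A.3}$$

Expanding gives

$$\operatorname{Re}(\bar ZD)=(1-c)\Big(1-\theta-2\theta c+a(1+\theta)+b(2c+1-\theta)+e\big(4\theta c^2-2(1-\theta)c-1-\theta\big)\Big).$$

Impose

$$b=\theta(1-2e),\qquad a=e\Big(1+c_0+\frac{2\theta(1-\theta)}{1+\theta}\Big)-(1-\theta).\tag{A.4}$$

Then, with $Z_1=1-a-b-e$,

$$\operatorname{Re}(\bar ZD)=e(1-c)Q,\qquad \operatorname{Re}(Z(\eta+D))=Q\big(Z_1+a(1-c)+2b(1-c^2)\big).\tag{A.5}$$

So (i) and (ii) hold, with $Y=(t-1)(t^2-2c_0t+1)$, whenever $a,b\ge0$ and $e,Z_1>0$.

For $\theta>1/2$, choose $e$ so that $a=0$. Then $0<e<1-\theta$, so $b>0$ and $Z_1=1-\theta+(2\theta-1)e>0$.

STEP III: $1/3<\theta\le1/2$. Put $\kappa=\frac1{1+2c_0}=\frac{2\theta}{1+3\theta}$, so that $\frac45\theta\le\kappa\le\frac25$. Choose $e$ so that $a=\kappa-2c_0b$. By (A.4), $e=N_1/N_2$, where

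$$N_1=2\theta(1+\theta)(1+4\theta-9\theta^2)>0,\qquad N_2=(1+3\theta)(1+2\theta+5\theta^2-12\theta^3).$$

We have $N_2-3N_1=(3\theta-1)^2(2\theta^2+5\theta+1)\ge0$. Also $4N_1-N_2=-1+3\theta+29\theta^2-43\theta^3-36\theta^4$ is concave on $[\frac13,\frac12]$ and positive at both ends. Hence $\frac14\le e\le\frac13$. It follows that $0<b\le\frac14$ and $a\ge\kappa-\frac{1+\theta}4\ge0$.

With $\sigma=b+\kappa$, the bounds on $e$ give

$$\begin{aligned}Z_1&=1-\kappa+\tfrac{1-\theta}2-(2-\theta)e\ge\tfrac35-\tfrac{1+\theta}6\ge\tfrac7{20},\\ Z_1+2a&=\kappa+\tfrac{1-3\theta}2+3\theta e\ge\tfrac12+\kappa-\tfrac34\theta\ge\tfrac{21}{40},\\ Z_1+2\sigma&=1+\kappa+\tfrac{1+3\theta}2-(2+3\theta)e\ge1+\kappa\ge\tfrac7{10}(1+2\theta),\\ \tfrac\sigma{2\theta}-Z_1&=(1-\theta)e+\tfrac{(3\theta-1)\kappa}4\le\tfrac{7-\theta}{30}\le\tfrac29.\end{aligned}\tag{A.6}$$

In the second line we used that $\kappa-\frac34\theta$ is concave in $\theta$, and checked the endpoints. Define

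$$\Gamma=\frac{Z_1+\sigma\Delta}{1+\theta\Delta}=\frac\sigma\theta-\frac{\sigma/\theta-Z_1}{1+\theta-\theta t}.$$

Since $\sigma/\theta\ge\frac45>Z_1$, its coefficients have the required signs, and $\Gamma(1)=Z_1>0$. Using $1-D=t(1+\theta\Delta)$ and comparing coefficients,

$$\Gamma(1-D)-\bar Z=(t^{-2}-2c_0t^{-1}+1)(1-t)(b+\sigma t).$$

Put $\tau=u/4\in[0,1]$. Then $|b+\sigma t|^2=\kappa^2+4b\sigma(1-\tau)$. By (A.5), property (iii) follows from

$$\frac{\kappa^2}\theta\tau+8b\tau(1-\tau)\Big(\frac\sigma{2\theta}-\operatorname{Re}\Gamma\Big)\le(Z_1+2a\tau)\operatorname{Re}\Gamma.\tag{A.7}$$

As a function of $\tau$, $\operatorname{Re}\Gamma$ is a ratio of affine functions with denominator $1+4\theta(1+\theta)\tau$. It increases from $Z_1$ to $\Gamma(-1)=(Z_1+2\sigma)/(1+2\theta)$. It is therefore concave, and

$$\operatorname{Re}\Gamma\ge(1-\tau)Z_1+\tau\Gamma(-1).$$

Moreover $\frac\sigma{2\theta}\le\frac34$ and $Z_1\ge\frac14$, which imply $\Gamma(-1)\ge\frac\sigma{2\theta}$. By (A.6),

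$$\operatorname{Re}\Gamma\ge\tfrac7{20}(1+\tau),\qquad \tfrac\sigma{2\theta}-\operatorname{Re}\Gamma\le\tfrac29(1-\tau),\qquad Z_1+2a\tau\ge\tfrac7{40}(2+\tau).$$

Since $\kappa^2/\theta\le\frac13$, the left side of (A.7) is at most

$$\frac\tau3+\frac49\tau(1-\tau)^2\le\frac{1+2\tau}9.$$

The right side is at least $\frac{49}{800}(1+\tau)(2+\tau)$. The difference of these two bounds is $(441\tau^2-277\tau+82)/7200$, which is positive because its discriminant is negative. $\square$

## References

[1] F. Alvarez and H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Anal., 9 (2001), pp. 3–11.

[2] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., 2 (2009), pp. 183–202.

[3] A. Beck and M. Teboulle, *A fast dual proximal gradient algorithm for convex minimization and applications*, Oper. Res. Lett., 42 (2014), pp. 1–6.

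[4] R. I. Boţ, J. Fadili, and D.-K. Nguyen, *The iterates of Nesterov's accelerated algorithm converge in the critical regimes*, preprint, 2025.

[5] A. Chambolle and T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vision, 40 (2011), pp. 120–145.

[6] A. Chambolle and T. Pock, *On the ergodic convergence rates of a first-order primal-dual algorithm*, Math. Program., 159 (2016), pp. 253–287.

[7] P. Chen, J. Huang, and X. Zhang, *A primal-dual fixed point algorithm for convex separable minimization with applications to image restoration*, Inverse Problems, 29 (2013).

[8] L. Condat, G. Malinovsky, and P. Richtárik, *Distributed proximal splitting algorithms with rates and acceleration*, Front. Signal Process., 1 (2022).

[9] L. Condat, A. Sadiev, and P. Richtárik, *A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization*, arXiv:2604.09245, 2026.

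[10] Y. Drori, S. Sabach, and M. Teboulle, *A simple algorithm for a class of nonsmooth convex-concave saddle-point problems*, Oper. Res. Lett., 43 (2015), pp. 209–214.

[11] B. Goujaud, A. Taylor, and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291, 2023.

[12] U. Jang and E. K. Ryu, *Point convergence of Nesterov's accelerated gradient method: An AI-assisted proof*, preprint, 2025.

[13] S. Kindermann, *Optimal-order convergence of Nesterov acceleration for linear ill-posed problems*, Inverse Problems, 37 (2021).

[14] L. Lessard, B. Recht, and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., 26 (2016), pp. 57–95.

[15] D. A. Lorenz and T. Pock, *An inertial forward-backward algorithm for monotone inclusions*, J. Math. Imaging Vision, 51 (2015), pp. 311–325.

[16] I. Loris and C. Verhoeven, *On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty*, Inverse Problems, 27 (2011).

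[17] J. J. Maulén, I. Fierro, and J. Peypouquet, *Inertial Krasnoselskii-Mann iterations*, arXiv:2210.03791, 2022.

[18] C. Poon and J. Liang, *Geometry of first-order methods and adaptive acceleration*, arXiv:2003.03910, 2020.

[19] A. B. Taylor, J. M. Hendrickx, and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program., 161 (2017), pp. 307–345.

[20] T. Valkonen, *Inertial, corrected, primal-dual proximal splitting*, SIAM J. Optim., 30 (2020), pp. 1391–1420.

[21] J. C. Willems and R. W. Brockett, *Some new rearrangement inequalities having application in stability analysis*, IEEE Trans. Automat. Control, 13 (1968), pp. 539–549.

[22] G. Zames and P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control, 6 (1968), pp. 89–108.

[23] Y.-N. Zhu, *Accelerated primal dual fixed point algorithm*, arXiv:2511.00385, 2025.

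[24] Y.-N. Zhu and X. Zhang, *Two modified schemes for the primal dual fixed point method*, CSIAM Trans. Appl. Math., 2 (2021).
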